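# Time-Dependent Markovianity of Quantum Channels Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The embedding problem asks whether a given stochastic matrix or quantum channel can be produced by memoryless dynamics. When the rates may vary in time, complete criteria are known only for very small systems. We study this problem by expanding a snapshot into weighted paths, as is done when explaining graph neural networks. Two settings arise: *layerwise* weights, where each transition has its own rate, and *tied* weights, where one rate drives many transitions coherently. With layerwise weights, we show that classical embeddability is $\exists\mathbb R$-hard, and that both the classical and quantum problems are NP-hard at inverse-polynomial precision. With tied weights, we show that in some fixed dimension no algorithm decides whether a rational quantum channel arises from a time-dependent Lindblad equation. The same holds for infinitesimal divisibility, so the known characterization for qubits has no effective extension to all dimensions.

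## 1 Introduction

A process is often observed only at its beginning and its end. The resulting snapshot is a stochastic matrix or a quantum channel, and one would like to know whether a memoryless evolution can account for it. We consider *finite* systems and a *single* snapshot, and we allow the generator to *depend on time*.

The classical question goes back to Goodman [13] and Johansen [16], and explicit answers are known for three states [12, 17, 19]. Wolf and Cirac [22] studied the quantum question and answered it for a qubit. In higher dimensions there are necessary conditions [8, 22], but to our knowledge there is neither a complete criterion nor a hardness result.

Our two settings parallel a distinction drawn by He, Rafiey, Mishne and Wang [15] for linear graph neural networks. They expand the output over paths in the computation graph. If each layer has its own copy of an edge weight, the output is affine in that copy, and its gradient equals the effect of deleting it; we use this affine dependence in Proposition 4.2. If the copies are tied, the dependence becomes nonlinear. The same distinction governs the embedding problem, because a quantum jump operator can tie together transitions whose classical rates would be independent. We obtain the following results:

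1. For a class of channels, the snapshot determines the path weights of every evolution that could produce it (Section 4.1).
2. Classical embeddability is $\exists\mathbb R$-complete for matrices with no reciprocal transitions. The classical and quantum problems are both NP-hard at inverse-polynomial precision, even near the identity (Section 4.2).
3. Time-dependent Markovianity of rational quantum channels is undecidable in a fixed dimension (Section 4.3).

The last is our main result. It shows that the search for a complete, computable test of time-dependent Markovianity cannot succeed.

## 2 Related Works

The closest results concern *constant generators*. Cubitt, Eisert and Wolf [10] prove that the classical and quantum embedding problems are then NP-hard, and give an efficient approximate test in fixed dimension. Their hardness comes from choosing a branch of the matrix logarithm, a difficulty that disappears near the identity. Bausch and Cubitt [6] prove hardness of finding roots of stochastic matrices and channels. On the combinatorial side, Erlebach, Michail and Morawietz [11] prove hardness of recognizing temporal reachability graphs, which record zero patterns rather than probabilities. Our classical reduction passes through a variant of nonnegative matrix factorization, whose standard form is $\exists\mathbb R$-complete by work of Shitov [20].

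*Undecidability* is known for questions about products drawn from a prescribed finite list of channels [23], and for inequalities between graph densities [14]. In our problem every Lindblad generator is available, and the input is a single channel. Our proof uses Chen's iterated integrals [9] of monotone paths, whose second level was studied by Abels and Vinberg [1]. We borrow the idea of running an infinite computation along a shrinking trajectory from Asarin and Maler [3], and the use of two alternating buffers from Branicky [7]. A further step is needed here, since the entire snapshot must be rational. For this we adapt the standard dimension argument for subgroups generated by irreducible families [5].

## 3 Preliminaries

### 3.1 Chains and Channels

Products are ordered from left to right in time. We write $E_{ab}$ for a matrix unit and $\mathbf 1$ for the all-ones vector. Distances between snapshots are entrywise.

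**Definition 3.1.** A stochastic matrix is *embeddable* if it equals $P(1)$, where $\dot P=PQ(t)$, $P(0)=I$, and $Q(t)$ is a bounded measurable rate matrix.

A *Poisson matrix* has the form $I+p(E_{ab}-E_{aa})$ with $a\ne b$ and $0\le p<1$. Finite products of Poisson matrices are embeddable. Every embeddable matrix is a nonsingular limit of such products [16]; see also [4].

We write completely positive maps on $n\times n$ matrices as $\Phi(\rho)=\sum_K K^\dagger\rho K$. Such a map is a *channel* if $\sum_K KK^\dagger=I$. Its Choi matrix is $\chi(\Phi)=\sum_K|K\rangle\langle K|$, where $|K\rangle$ lists the entries of $K$. We denote by $C\cdot\Phi$ the map with Kraus operators $CK$, so that $\det(C\cdot\Phi)=|\det C|^{2n}\det\Phi$.

**Definition 3.2.** A channel is *Markovian* if it is the time-one map of an equation
$$\dot\rho=G^\dagger\rho+\rho G+\sum_\alpha J_\alpha^\dagger\rho J_\alpha,\qquad G+G^\dagger+\sum_\alpha J_\alpha J_\alpha^\dagger=0,\tag{1}$$
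where $G(t)$ and the finitely many $J_\alpha(t)$ are bounded and measurable.

The closure of this set is the set of *infinitesimally divisible* channels of [22]. Our results hold for both sets.

### 3.2 Path Expansions

**Classical paths.** Moving diagonal factors to the left puts any product of Poisson matrices in the form
$$DN,\qquad N=\prod_{t=1}^L(I+u_tE_{e_t}),\qquad u_t\ge0,\tag{2}$$
where $D$ is diagonal with entries in $(0,1]$. The entry $N_{ab}$ is the total weight of time-respecting walks from $a$ to $b$.

Conversely, given such an $N$, put $h_t=\prod_{s>t}(I+u_sE_{e_s})\mathbf 1$. Each matrix $\operatorname{diag}(h_{t-1})^{-1}(I+u_tE_{e_t})\operatorname{diag}(h_t)$ is Poisson, so their product $\operatorname{diag}(N\mathbf 1)^{-1}N$ is embeddable.

**Quantum paths.** A *jump family* $J$ is a finite list of bounded measurable matrix functions on $[0,1]$. Its path weights are
$$F_p(J)=\sum_{\alpha_1,\dots,\alpha_p}\int_{t_1<\dots<t_p}|K\rangle\langle K|\,dt,\qquad K=J_{\alpha_1}(t_1)\cdots J_{\alpha_p}(t_p),$$
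and $F(J)=\sum_{p\ge1}F_p(J)$. Every term is positive semidefinite. With $\|J\|^2=\operatorname{tr}F_1(J)$, we have $\operatorname{tr}F_p(J)\le\|J\|^{2p}/p!$. By Cauchy–Schwarz, each $F_p$ is Lipschitz on bounded sets in this norm.

**Signatures.** A *monotone path* is a Lipschitz map $\gamma:[0,1]\to\mathbb R^k$ with $\gamma(0)=0$ and nondecreasing coordinates. Its *signature* of depth $r$ consists of the numbers
$$S_w(\gamma)=\int_{t_1<\dots<t_\ell}d\gamma_{w_1}(t_1)\cdots d\gamma_{w_\ell}(t_\ell)$$
for words $w$ of length $\ell\le r$, with $S_\emptyset=1$.

## 4 Connecting Markovianity and Path Weights

### 4.1 Recovering the Weights

The matrix $G$ in (1) is unknown, and it could obscure the path weights. We first give a condition under which it does not. For $n\ge2$, call a map $\Psi$ *reduced* if
$$\chi(\Psi)=|I\rangle\langle I|+F,\quad F\succeq0,\quad F|I\rangle=0,\quad \operatorname{tr}F\le\tfrac12,\quad\det\Psi=1.$$

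**Proposition 4.1.** *Let $\Psi$ be reduced and let $\Phi=C\cdot\Psi$ be a channel. There is an absolute constant $c$ for which the following hold.*

*(a) If $F=F(J)$ for some jump family, then $\Phi$ is Markovian.*

*(b) If a Markovian channel lies within $\delta\le n^{-c}$ of $\Phi$, then some jump family has $F(J)$ within $n^c\sqrt\delta$ of $F$.*

We prove this in Appendix A.1. The determinant forces the no-jump evolution to be $C$ up to a phase, which leaves all of $F$ to be explained by jumps.

### 4.2 Layerwise Weights

Call a stochastic matrix *oriented* if $P_{ab}P_{ba}=0$ whenever $a\ne b$. A walk contributing to such a matrix cannot repeat an edge. The snapshot is therefore affine in all layerwise copies of any one edge, and its edge gradients let us discard most of those copies.

**Proposition 4.2.** *An oriented embeddable $n\times n$ matrix is a product of at most $n^4$ Poisson matrices.*

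Affine dependence on each edge does not make the problem easy, since two-edge paths already multiply unknowns. Let $\Phi_P$ be the channel with Kraus operators $\operatorname{diag}(\sqrt{P_{aa}})$ and $\sqrt{P_{ab}}E_{ab}$ for $a\ne b$.

**Theorem 4.3.** *(a) Embeddability of rational oriented matrices is $\exists\mathbb R$-complete.*

*(b) For every $K>0$ there is a constant $c$ such that, for rational stochastic $n\times n$ matrices $P$ within $n^{-K}$ of $I$, it is NP-hard to distinguish these cases:*

- *$P$ is embeddable and $\Phi_P$ is Markovian.*
- *$P$ is at least $n^{-c}$ from every embeddable matrix, and $\Phi_P$ is at least $n^{-c}$ from every Markovian channel.*

The proofs are in Appendices A.2 and A.3.

### 4.3 Tied Weights

We now use one weight at every depth of a computation tree. Let $W$ be the set of words of length at most $r$ over $k$ letters. On $\mathbb C^W\otimes\mathbb C^4$, define
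$$T_i=\sum_{|w|<r}E_{w,wi}\otimes I_4,\qquad T_w=T_{w_1}\cdots T_{w_\ell}.$$
The matrices $T_w$ for $w\in W$ are nonzero and have disjoint supports. Longer products vanish.

Call a nonnegative vector $\sigma\in\mathbb Q^W$ *balanced* if $\sum_{|w|=\ell}\sigma_w=m^\ell/\ell!$ for $0\le\ell\le r$, where $m=\sum_i\sigma_i$. Every rational signature is balanced. Define
$$\Psi_\sigma(\rho)=\sum_{w\in W}\sigma_wT_w^\dagger\rho T_w.$$
Since $\Psi_\sigma-\mathrm{id}$ is nilpotent, $\det\Psi_\sigma=1$. Replacing $\sigma_w$ by $s^{|w|}\sigma_w$ for a small rational $s>0$ makes $\Psi_\sigma$ reduced, and does not affect whether $\sigma$ is a signature. We assume this has been done.

The factor $\mathbb C^4$ keeps the normalization rational. We have $\sum_w\sigma_wT_wT_w^\dagger=\bigoplus_u d_uI_4$ with rational $d_u>0$. By the four-square theorem, quaternion multiplication gives rational $4\times4$ matrices $C_u$ with $C_uC_u^\top=d_u^{-1}I_4$. Thus $\Phi_\sigma=(\bigoplus_uC_u)\cdot\Psi_\sigma$ is a rational channel, computable from $\sigma$.

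**Proposition 4.4.** *For balanced $\sigma$, the following are equivalent:*

1. *$\sigma$ is the signature of a monotone path.*
2. *$\Phi_\sigma$ is Markovian.*
3. *$\Phi_\sigma$ is a limit of Markovian channels.*

Although (1) allows arbitrary jumps, this snapshot forces them to respect the ties (Appendix A.4). The resulting path weights can encode a computation.

**Theorem 4.5.** *For some fixed $r$, the set of rational depth-$r$ signatures of monotone paths in $\mathbb R^{26}$ is not recursively enumerable.*

The proof, in Appendix A.5, forces a path of finite length to simulate a counter machine forever. It then appends loops that make the signature rational. Combining the last two results gives our main theorem.

**Theorem 4.6.** *There is a dimension $n$ in which the Markovian channels with rational entries do not form a recursively enumerable set. The same holds for infinitesimally divisible channels. In particular, both membership problems are undecidable.*

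Consequently, neither set can be described by finitely many polynomial inequalities with algebraic coefficients. By Tarski's theorem [21], allowing quantified real variables does not help.

## 5 Examples

**Ties obstruct Markovianity.** Take $T=E_{12}+E_{23}$ and $0<m\le1/4$. Normalize $\rho\mapsto\rho+mT^\dagger\rho T$ to a qutrit channel with a diagonal $C$. Its action on populations is embeddable, because
$$I+mT=(I+mE_{23})(I+mE_{12}).$$
However, Appendix A.4 shows that weight $m$ on $T$ forces weight at least $m^2/2$ on $T^2$. The channel is therefore not infinitesimally divisible.

**Rational snapshots can need irrational factors.** Apply Appendix A.3 to the equations $z^2=w$ and $2w=1$. This gives a rational embeddable matrix on 17 states. From any Poisson factorization, the decoding there recovers $z=1/\sqrt2$ using only arithmetic operations on the factors. Hence no factorization has rational entries.

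## 6 Conclusion

We have shown that time-dependent Markovianity of quantum channels has no decision procedure, and that its classical counterpart is $\exists\mathbb R$-hard. Both results come from reading a snapshot as a collection of path weights.

The results have limitations. The dimension in Theorem 4.6 is very large, and decidability for qutrits remains open. Undecidability concerns exact membership, while at finite precision we prove only NP-hardness. Our classical upper bound covers only oriented matrices.

## A Proofs

### A.1 Proof of Proposition 4.1

(a) Let $D(t)$ solve $\dot D=-\sum_\alpha J_\alpha DJ_\alpha^\dagger$ with $D(1)=I$. Its iterated-integral expansion shows that $D(t)\succeq I$, and that $D(0)=\sum_K KK^\dagger$ over the Kraus operators of $\Psi$. Put
$$B=D^{1/2},\qquad G=B^{-1}\dot B,\qquad \tilde J_\alpha=B^{-1}J_\alpha B.$$
Then $G+G^\dagger=B^{-1}\dot DB^{-1}=-\sum_\alpha\tilde J_\alpha\tilde J_\alpha^\dagger$, as (1) requires. The no-jump propagator from $s$ to $t$ is $B(s)^{-1}B(t)$. The Dyson expansion therefore telescopes, and the time-one map is $B(0)^{-1}\cdot\Psi$.

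Finally, $CD(0)C^\dagger=I$, so $CB(0)$ is unitary. An initial Hamiltonian evolution supplies this factor.

(b) Let $\Phi'$ be the nearby Markovian channel. By absorbing the scalar parts of its jumps into $G$, we may assume that they are traceless. Define $U$ by $\partial_tU(s,t)=U(s,t)G(t)$ and $U(s,s)=I$. Put $\hat J_\alpha(t)=U(t,1)^{-1}J_\alpha(t)U(t,1)$. The Dyson expansion and Liouville's formula give
$$\chi\big(U(0,1)^{-1}\cdot\Phi'\big)=|I\rangle\langle I|+F(\hat J),\qquad\det\Phi'=|\det U(0,1)|^{2n}.\tag{3}$$

Set $\Psi'=C^{-1}\cdot\Phi'$ and $K=C^{-1}U(0,1)$. Trace preservation gives $\|C^{-1}\|^2\le3/2$. Hence both $\Psi'-\Psi$ and its Choi matrix have operator norm at most $\eta=n^{O(1)}\delta$, and we may assume that $\eta$ is small.

Since $\|\Psi-\mathrm{id}\|\le\operatorname{tr}F\le1/2$ and $\det\Psi=1$, we have $|\det K|^{2n}=\det\Psi'\ge(1-2\eta)^{n^2}$. The AM–GM inequality for singular values gives
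$$\|K\|_F^2\ge n(1-2\eta).$$
Write $K=\beta I+Z$ with $Z$ traceless, so that $\|K\|_F^2=n|\beta|^2+\|Z\|_F^2$. As $K$ is a Kraus operator of $\Psi'$,
$$|K\rangle\langle K|\preceq\chi(\Psi)+\eta I\preceq(n+\eta)\Pi+(I-\Pi),$$
where $\Pi$ projects onto $|I\rangle$. It follows that
$$\frac{n|\beta|^2}{n+\eta}+\|Z\|_F^2\le1.$$
Together with the lower bound, this yields $\|Z\|_F^2\le5\eta$ and $|\beta|^2=1+O(\eta)$. Thus $K^{-1}\cdot\Psi'$ is within $n^{O(1)}\sqrt\eta$ of $\Psi$, and (3) proves the claim. ∎

### A.2 Proof of Proposition 4.2

Write $P=\lim_\nu D^\nu N^\nu$ as in (2). The diagonal entries of $D^\nu$ are at most one, and their product tends to $\det P>0$. They are therefore bounded below, and $N^\nu$ is bounded. Splitting a closed walk after its first step gives
$$0\le N^\nu_{aa}-1\le\sum_{v\ne a}N^\nu_{av}N^\nu_{va}\longrightarrow0.$$
Hence $N^\nu\to N:=\operatorname{diag}(P_{aa})^{-1}P$. Walks from $a$ to $b$ that repeat a vertex have total weight at most $\sum_vN^\nu_{av}(N^\nu_{vv}-1)N^\nu_{vb}$, which tends to zero. So the matrix $Z^\nu$ that counts only simple paths also tends to $N$.

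Fix $\nu$ and an edge $e$. A simple path uses at most one copy of $e$, so
$$Z^\nu=Z_0+\sum_{t:e_t=e}u_t\,\frac{\partial Z^\nu}{\partial u_t},$$
where neither $Z_0$ nor the gradients depend on the weights of $e$. By Carathéodory's theorem for cones, we can preserve this sum with at most $n^2$ nonzero weights. Treating the edges in turn leaves at most $n^4$ factors.

Each remaining weight is bounded by an entry of $Z^\nu$. Pass to a subsequence on which the edge sequence is constant and the weights converge. The limiting product has simple-path matrix $N$. It has no time-respecting cycle of positive weight, since such a cycle would give $N_{av}N_{va}>0$ for some $a\ne v$. The product therefore equals $N$, and Section 3.2 converts it into a Poisson factorization of $P$. ∎

### A.3 Proof of Theorem 4.3

Membership in $\exists\mathbb R$ follows from Proposition 4.2 by quantifying over the factors and their partial products. We prove both hardness claims with one construction.

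**Source problems.** Consider systems with variables in $[0,1]$, each variable $z$ having a partner $\bar z$ with $z+\bar z=1$. We allow products $zz'=z''$, and linear equations $\sum_va_vz_v=b$ with nonnegative integer data and $b\le\sum_va_v$.

Solvability of equations $x=1$, $x+x'=x''$ and $xx'=1$ over $[1/2,2]$ is $\exists\mathbb R$-complete [2]. Substituting $x=2z$ puts this problem in our form, with $z\ge1/4$ expressed by $4z+4w=5$ for a new variable $w$.

Positive 1-in-3-SAT is expressed by $zz=z$ and $z+z'+z''=1$. In this case, a solution with sufficiently small constant error rounds to an exact one.

**A factorization problem.** We construct index sets $\mathcal R$, $\mathcal V$ and $\mathcal C=\{1,2\}$, and ask for $X\in\mathbb R^{\mathcal R\times\mathcal V}$ and $Y\in\mathbb R^{\mathcal V\times\mathcal C}$ such that
$$0\le X\le A,\quad0\le Y\le B,\quad\mathbf 1^\top X=\alpha^\top,\quad Y\mathbf 1=\mathbf 1,\quad XY=M.\tag{4}$$
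Each row in $\mathcal R$ carries a linear form in the variables.

- Each variable gives an index $v\in\mathcal V$. Let $A_{iv}$ be its coefficient in the form of row $i$. Set $\alpha_v=\sum_iA_{iv}$ and $B_v=(1,1)$.
- Each linear equation gives a row carrying its left side, with $M_i=(b,\sum_va_v-b)$.
- Each product $zz'=z''$ gives three rows. They carry the forms $\bar z''$, $\bar z+\bar z'+z''$ and $z$, and their rows of $M$ are $(1,1)$, $(2,2)$ and $(1,1)$.
- Each product also gives three indices in $\mathcal V$, each with $\alpha=1$. Their columns of $A$ are the indicators of the row pairs $(1,2)$, $(2,3)$ and $(3,1)$ of that product. Their rows of $B$ are $(1,1)$, $(1,0)$ and $(0,1)$.

For a variable index, (4) forces $X_{iv}=A_{iv}$ and $Y_v=(z_v,1-z_v)$ with $z_v\in[0,1]$. The linear rows then express their equations.

For a product, the row sums of $XY=M$ force all three additional columns of $X$ to equal $(p,1-p)$ on their ordered row pairs, for one common $p$. Write $(q,1-q)$ for the first additional row of $Y$. The remaining equations are
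$$pq+\bar z''=1,\qquad(1-p)q+p+\bar z+\bar z'+z''=2,\qquad1-p+z=1.$$
They say exactly that $p=z$, $q=z'$ and $zz'=z''$. Thus (4) is equivalent to the system, and this decoding increases errors by at most a polynomial factor. Note also that all $\alpha_j\ge1$ and $\sum_{ik}M_{ik}=\sum_j\alpha_j$.

**The snapshot.** Arrange five classes of states in the cyclic order $\{s\},\mathcal R,\mathcal V,\mathcal C,\{f\}$. Put $a=A^\top\mathbf 1$ and $b=B\mathbf 1$. Let $N$ have unit diagonal, with its other nonzero blocks given by
$$N_{s\mathcal R}=\varepsilon\mathbf 1^\top,\quad N_{\mathcal{RV}}=\varepsilon A,\quad N_{\mathcal{VC}}=\varepsilon B,\quad N_{\mathcal Cf}=\varepsilon\mathbf 1,\quad N_{fs}=\varepsilon,$$
$$N_{s\mathcal V}=\varepsilon^2(a-\alpha)^\top,\qquad N_{\mathcal{RC}}=\varepsilon^2M,\qquad N_{\mathcal Vf}=\varepsilon^2(b-\mathbf 1).$$
Choose an inverse-polynomial rational $\varepsilon$ so that the off-diagonal entries sum to at most $n^{-K}/2$. Then $P=\operatorname{diag}(N\mathbf 1)^{-1}N$ is oriented and within $n^{-K}$ of $I$.

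Without its $(f,s)$ entry, $N$ is unitriangular. Expanding the inverse of that triangular matrix over paths, the rank-one determinant formula gives
$$\det N=1+\varepsilon^5\Big[a^\top b-(a-\alpha)^\top b-\sum_{ik}M_{ik}-a^\top(b-\mathbf 1)+(a-\alpha)^\top(b-\mathbf 1)\Big]=1.$$
Let $F_N$ be the diagonal $n^2\times n^2$ matrix listing the entries of $N-I$. The map $\Psi_N$ with Choi matrix $|I\rangle\langle I|+F_N$ has determinant $\det N$, so it is reduced. Moreover, $\Phi_P=\operatorname{diag}(N\mathbf 1)^{-1/2}\cdot\Psi_N$.

**From a solution to an evolution.** Given (4), apply the following blocks of edges in order, with all weights multiplied by $\varepsilon$:
$$B-Y,\qquad X,\qquad s\to\mathcal R,\qquad f\to s,\qquad\mathcal C\to f,\qquad Y,\qquad A-X.$$
The only paths with more than one edge use stages $(1,5)$, $(2,6)$ or $(3,7)$. Their weights are exactly the three quadratic blocks of $N$. Hence $N$ has the form (2), and $P$ is embeddable.

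Any product (2) gives a jump family: use $\sqrt{Lu_t}E_{e_t}$ on the $t$-th of $L$ equal intervals. This family has $F(J)=F_N$, so $\Phi_P$ is Markovian by Proposition 4.1(a).

**From an evolution to a solution.** Suppose that $P$ is within $\delta$ of a Poisson product, or that $\Phi_P$ is within $\delta$ of a Markovian channel. Call an error *negligible* if it is at most $n^c\delta^{1/c}$. The constant $c$ depends only on $K$ and increases finitely many times below. We write $\approx$ and $\lesssim$ for equality and semidefinite inequality up to such errors. In a polynomially bounded positive semidefinite matrix, a negligible diagonal entry makes its row and column negligible.

In both cases, some jump family has $F(J)\approx F_N$. For channels this is Proposition 4.1(b). For a Poisson product $D'N'$, each ratio $D'_{aa}/P_{aa}$ is at most $1+O(\delta)$, and their product is $\det(D'N')/\det P\approx1$. Each ratio is thus approximately one, so $N'\approx N$.

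*Step 1: isolating single edges.* The *gap* of a pair of states is the difference of their classes modulo five. The support of $N-I$ has only gaps one and two. Cauchy–Schwarz gives
$$\sum_{p\ge2}F_p(J)_{uv,uv}\le n\sum_wF(J)_{uw,uw}F(J)_{wv,wv}.$$
If $(u,v)$ has gap one, each term on the right has a negligible factor. So $F_1(J)\approx F_N$ on the pairs of gap one.

The part of $J$ outside gaps one and two has negligible norm. On pairs of gap two, we may therefore compute $F_2(J)$ from the gap-one part of $J$, up to a negligible error.

*Step 2: cutting time.* Put $\Gamma(t)=\sum_\alpha|J_\alpha(t)\rangle\langle J_\alpha(t)|$. Let $\tau$ be the least median of the measure $\Gamma_{fs,fs}(t)\,dt$, whose mass is approximately $\varepsilon$. Write $\Gamma^-$ and $\Gamma^+$ for the integrals of $\Gamma$ before and after $\tau$.

Since $N_{f\mathcal R}=0$, the edges $s\to\mathcal R$ have negligible mass after $\tau$. Since $N_{\mathcal Cs}=0$, the edges $\mathcal C\to f$ have negligible mass before $\tau$. Thus $\Gamma^-\approx\varepsilon I$ on the first set of edges, and $\Gamma^+\approx\varepsilon I$ on the second.

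*Step 3: paths across the cut.* Define positive semidefinite matrices indexed by $\mathcal V$:
$$(X_i)_{jj'}=\varepsilon^{-1}\Gamma^-_{ij,ij'},\qquad(Y_k)_{jj'}=\varepsilon^{-1}\Gamma^+_{jk,j'k}.$$
The part of $F_2(J)$ with $t_1<\tau<t_2$ has entries $\sum_{v,v'}\Gamma^-_{uv,u'v'}\Gamma^+_{vw,v'w'}$, and it is $\lesssim F_N$. Its blocks $s\mathcal V$, $\mathcal Vf$ and $\mathcal{RC}$ give, respectively,
$$\sum_iX_i\gtrsim\operatorname{diag}\alpha,\qquad\sum_kY_k\gtrsim I,\qquad\operatorname{tr}(X_iY_k^\top)\lesssim M_{ik}.\tag{5}$$
Write the first two sums as $\operatorname{diag}\alpha+U$ and $I+V$. Summing the third inequality and using $\sum M_{ik}=\sum\alpha_j$ gives
$$\operatorname{tr}U+\operatorname{tr}(\operatorname{diag}\alpha\,V^\top)+\operatorname{tr}(UV^\top)\lesssim0.$$
As $U,V\gtrsim0$, both are negligible. Every inequality in (5) is therefore an approximate equality.

*Step 4: removing coherences.* We claim that $(X_i)_{jj'}\approx0$ for $j\ne j'$. By Step 1, $\operatorname{diag}(A_{i\cdot})-X_i\gtrsim0$. If $j$ is a variable index, the $j$-th diagonal entries of these matrices sum over $i$ to approximately $a_j-\alpha_j=0$. The claim follows, and likewise if $j'$ is a variable index.

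Otherwise, columns $j$ and $j'$ of $A$ share at most one row of support. The entry $(X_i)_{jj'}$ is negligible for every other row, and its sum over all rows is negligible by Step 3. This proves the claim.

The diagonals of $X_i$ and $Y_k$ now solve (4) up to negligible error. A sufficiently small inverse-polynomial $\delta$ proves (b). Letting $\delta\to0$ and using compactness of the unit cube proves (a). ∎

### A.4 Proof of Proposition 4.4

If $\sigma=S(\gamma)$, take $J_i(t)=\sqrt{\dot\gamma_i(t)}\,T_i$. Then
$$F(J)=F_\sigma:=\sum_{w\ne\emptyset}\sigma_w|T_w\rangle\langle T_w|,$$
and Proposition 4.1(a) gives $(1)\Rightarrow(2)$. The implication $(2)\Rightarrow(3)$ is immediate.

Assume (3). By Proposition 4.1(b), there are jump families with $F(J^\nu)\to F_\sigma$. Since $F_1\preceq F$, their norms are bounded. For the same reason, their components orthogonal to $\operatorname{span}\{T_w:w\ne\emptyset\}$ tend to zero. By the estimates of Section 3.2, we may discard these components and write
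$$J^\nu_\alpha(t)=\sum_{w\ne\emptyset}j^\nu_{\alpha,w}(t)T_w,\qquad\gamma^\nu_i(t)=\int_0^t\sum_\alpha|j^\nu_{\alpha,i}|^2.$$

Let $|w|=\ell$. In a product of $\ell$ jumps, the coefficient of $T_w$ is the product of the single-letter coefficients of $w_1,\dots,w_\ell$. Hence
$$\langle T_w|F_\ell(J^\nu)|T_w\rangle=\|T_w\|_F^4\,S_w(\gamma^\nu),$$
and so $\limsup_\nu S_w(\gamma^\nu)\le\sigma_w$. Products of two or more jumps have no single-letter component, so $S_i(\gamma^\nu)\to\sigma_i$ for each letter $i$.

We now use that $\sigma$ is balanced. At each level,
$$\sum_{|w|=\ell}S_w(\gamma^\nu)=\frac{(\sum_iS_i(\gamma^\nu))^\ell}{\ell!}\longrightarrow\sum_{|w|=\ell}\sigma_w.$$
With the upper bounds above, this forces $S(\gamma^\nu)\to\sigma$.

Reparametrize the paths to have constant total speed. By Arzelà–Ascoli, a subsequence converges uniformly to a monotone path $\gamma$, with derivatives converging weak-*. Induction on word length shows that the iterated integrals converge. Thus $S(\gamma)=\sigma$. ∎

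### A.5 Proof of Theorem 4.5

**Encoding a machine.** Fix a deterministic two-counter machine for which halting from label $1$ with counters $(\kappa,0)$ is undecidable [18]. A vector $x=(x_0,\dots,x_4)$ *encodes* label $q$ and counters $(a,b)$ at scale $s>0$ if $(x_0,\dots,x_3)=s(1,q,a,b)$.

Define $\mathrm{Next}\subset\mathbb R^5\times\mathbb R^5$ as a union over instructions. For an instruction on the first counter, leading from label $i$ to label $j$, require
$$2y_0=x_0,\qquad x_1=ix_0,\qquad y_1=jy_0,\qquad2y_3=x_3,$$
together with the appropriate condition:

- for an increment, $2y_2=x_2+x_0$;
- for the zero branch of a test, $x_2=y_2=0$;
- for the decrement branch, $2y_2=x_2-x_0$ and $x_2y_4=x_0^2$.

Treat the second counter symmetrically. The set $\mathrm{Next}$ is a real algebraic cone defined over $\mathbb Q$.

If $x$ encodes a configuration at scale $s$ and $(x,y)\in\mathrm{Next}$, then $y$ encodes its successor at scale $s/2$. Conversely, when a successor exists and $s$ is rational, such a $y$ can be chosen rational with $0\le y_4\le s$.

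**Legal paths.** Consider states $z=(x,y,\theta,\lambda,\mu)\in\mathbb R^{13}$. The 26 letters correspond to the signed coordinate vectors $v_i$, and a monotone path drives the state by $z(t)=z(0)+\sum_i\gamma_i(t)v_i$. Let $\mathrm{Door}$ be the condition $\lambda\mu=|x|^2+|y|^2$. Each letter has a guard:

| Movement | Guard |
|---|---|
| a coordinate of $x$ | $\theta=\lvert y\rvert^2$ |
| a coordinate of $y$ | $\theta=-\lvert x\rvert^2$ |
| $\theta$ upward | $(x,y)\in\mathrm{Next}$, or $\mathrm{Door}$ |
| $\theta$ downward | $(y,x)\in\mathrm{Next}$, or $\mathrm{Door}$ |
| $\lambda$ | $x=y=0$ |
| $\mu$ | always allowed |

A path is *legal* if $\dot\gamma_i=0$ at almost every time when guard $i$ fails. Each guard is the real zero set of a rational polynomial $p_i$, so legality is equivalent to
$$\sum_i\int_0^1p_i(z(t))^2\,d\gamma_i(t)=0.\tag{6}$$

A monomial $\prod_j\gamma_j(t)^{m_j}$ equals $\prod_jm_j!$ times the sum of $S_w(\gamma|_{[0,t]})$ over words with letter counts $(m_j)$. For rational $z(0)$, equation (6) is therefore a computable rational linear equation in the signature of depth $r=1+2\max_i\deg p_i$. The condition $z(1)=0$ is also linear in the signature.

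Put $x^0=(1,1,\kappa,0,0)$ and $z_\kappa=(x^0,0,-|x^0|^2,0,0)$. We prove two claims.

1. If a legal path leads from $z_\kappa$ to $0$, then the machine does not halt.
2. If the machine does not halt, then some legal path from $z_\kappa$ to $0$ has a rational signature.

These imply the theorem. If rational signatures could be enumerated, testing the linear equations would enumerate the non-halting inputs.

**Proof of Claim 1.** Let $t_*$ be the first time at which $x=y=0$. Before $t_*$ we have $\lambda=0$, so $\mathrm{Door}$ fails.

Suppose that at a time $t_0<t_*$, the vector $x$ encodes a configuration and $\theta=-|x|^2$. Since $x$ must change before $t_*$, there is a first time $t_1\ge t_0$ with $\theta=|y|^2$. The vector $x$ is constant on $[t_0,t_1]$, so $t_1<t_*$.

Let $t'$ be the last time in $[t_0,t_1]$ with $\theta=-|x|^2$. On $[t',t_1]$, both $x$ and $y$ are constant, while $\theta$ has a positive net increase. Hence $(x,y)\in\mathrm{Next}$. At time $t_1$, then, $y$ encodes the successor and $\theta=|y|^2$.

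The same argument applies with $x$ and $y$ exchanged and $\theta$ negated. By induction, every configuration of the run has a successor.

**Proof of Claim 2.** We construct one legal path, and then correct its signature with loops.

*Step 1: an infinite run of finite length.* Choose rational encodings $x^0,x^1,\dots$ of the run as above. Move $y$ to $x^1$ and raise $\theta$ to $|x^1|^2$. Then move $x$ to $x^2$, lower $\theta$ to $-|x^2|^2$, and continue. Always move one coordinate at a time.

Since $|x^t|=O((1+\kappa+t)2^{-t})$, this is a legal path of finite length from $z_\kappa$ to $0$. Call its signature $g$.

*Step 2: the available corrections.* Signatures lie in the free $r$-step nilpotent group $\mathcal G$ on generators $X_i$, and they multiply under concatenation [9]. A segment of length $a$ along letter $i$ has signature $\exp(aX_i)$.

Let $\Sigma$ be the set of signatures of legal loops at $0$ made of finitely many coordinate segments of rational length. For $s>0$, the guards are invariant under
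$$(x,y,\theta,\lambda,\mu)\mapsto(sx,sy,s^2\theta,s\lambda,s\mu).$$
This scaling acts on signatures by maps $\Delta_s$ that are polynomial in $s$, with $\Delta_0\sigma=1$.

Choose $\sigma_1,\dots,\sigma_m\in\Sigma$ to maximize the dimension of the complex Zariski closure $\mathcal Y$ of the image of
$$\psi(s_1,\dots,s_m)=(\Delta_{s_1}\sigma_1)\cdots(\Delta_{s_m}\sigma_m).$$
The variety $\mathcal Y$ is irreducible, contains $1$, and is defined over $\mathbb Q$. Appending another factor $\Delta_s\sigma$ gives an irreducible closure containing $\mathcal Y$, which equals $\mathcal Y$ by maximality. Thus $\Sigma\subset\mathcal Y$ and $\mathcal Y\mathcal Y\subset\mathcal Y$.

For $h\in\mathcal Y$, the closed subset $h\mathcal Y$ has the same dimension as $\mathcal Y$, so it equals $\mathcal Y$. Hence $\mathcal Y$ is a group. Its real points form a closed subgroup $H=\exp\mathfrak h$, where $\mathfrak h$ is a rational subalgebra.

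The differential of $\psi$ has rank $\dim\mathcal Y$ on a nonempty Zariski open set, and hence at some point with positive real coordinates. Therefore the signatures of legal loops at $0$ contain a nonempty open subset $O$ of $H$.

*Step 3: the coset $gH$ is rational.* A rational weak Malcev basis through $\mathfrak h$ writes every element of $\mathcal G$ uniquely as $\exp(t_1V_1)\cdots\exp(t_dV_d)h$ with $h\in H$ [24, §§1.1–1.2]. The coordinate map $\pi=(t_1,\dots,t_d)$ is polynomial over $\mathbb Q$, and its fibers are the left cosets of $H$. We show that $\pi(g)$ is rational.

Fix a rational $\ell>0$. Starting at $0$, raise $\lambda$ to $\ell$, move $x$ to $x^0$, and move $\mu$ to $|x^0|^2/\ell$. Now $\mathrm{Door}$ holds, so we may lower $\theta$ to $-|x^0|^2$. Then return $\mu$ to $0$. This path has a rational signature $a_\ell$, and it ends at $z_\kappa$ except that $\lambda=\ell$.

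Follow the first $2t$ machine steps of Step 1, which remain legal, and let $g_t$ be their signature. Next perform these moves in order:

1. Move $y$ to $0$ and $\mu$ to $|x^{2t}|^2/\ell$.
2. Raise $\theta$ to $0$, using $\mathrm{Door}$.
3. Move $x$ and $\mu$ to $0$.

Their total length tends to zero as $t\to\infty$, so their signature $b_t$ tends to $1$. Finally, lower $\lambda$ to $0$, and let $X$ be the generator of that letter.

We have built a finite legal loop with rational segments, so $a_\ell g_tb_t\exp(\ell X)\in H$. Letting $t\to\infty$ gives $a_\ell\,g\exp(\ell X)\in H$, and hence
$$\pi\big(g\exp(\ell X)\big)=\pi(a_\ell^{-1})\in\mathbb Q^d.$$
The left side is a polynomial in $\ell$ that takes rational values at every positive rational. By interpolation its coefficients are rational. Setting $\ell=0$ gives $\pi(g)\in\mathbb Q^d$.

*Step 4: a rational signature.* The coset $gH$ now contains a rational point. Since $\mathfrak h$ is rational, rational points are dense in this coset, so its open subset $gO$ contains one. That point is the signature of the path from Step 1 followed by a legal loop at $0$. This proves Claim 2 and the theorem. ∎
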